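# A SHORT PROOF OF THE CONSISTENCY OF WAVELET ESTIMATORS WITH WIDELY ORTHANT DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Wang gave five theorems on the wavelet estimator of a regression function with widely orthant dependent errors. These concern weak, strong and complete consistency, and the rates of the last two. We derive all five, under the original smoothness, design, moment and dependence assumptions, from a single error bound. The bound comes from an elementary exponential inequality whose exponent contains the observed powers of the errors. No decomposition into truncated and remaining parts is needed, and no Bernstein inequality. The argument also weakens some of the moment conditions and replaces $\log n$ by $\sqrt{\log n}$ in the rates.

**2020 Mathematics Subject Classification:** 60F15, 62G08, 62G20.

**Key words and phrases:** nonparametric regression, wavelet estimator, widely orthant dependent errors, self-normalized inequality, consistency.

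## 1. INTRODUCTION

Suppose that we observe

$$Y_{ni}=f(t_{ni})+\varepsilon_i,\qquad 1\le i\le n,\ n\ge1. \tag{1.1}$$

Here $f$ is an unknown function on $[0,1]$, the points $0\le t_{n1}\le\dots\le t_{nn}\le1$ are deterministic, and the $\varepsilon_i$ are random errors.

To estimate $f$, divide $[0,1]$ into consecutive intervals $A_{n1},\dots,A_{nn}$ with $t_{ni}\in A_{ni}$. Take a real scaling function $\varphi$ of an orthonormal multiresolution analysis and positive integers $m=m(n)\to\infty$. The estimator of Antoniadis et al. [1] is

$$f_n(t)=\sum_{i=1}^n a_{ni}Y_{ni},\qquad a_{ni}=\int_{A_{ni}}E_m(t,s)\,ds, \tag{1.2}$$

where

$$E_m(t,s)=2^m\sum_{j\in\mathbb Z}\varphi(2^mt-j)\varphi(2^ms-j).$$

We study it under the following dependence condition, due to Wang, Wang and Gao [12].

**DEFINITION 1.1.** A sequence $\{X_n,\ n\ge1\}$ is *widely orthant dependent* (WOD) if there are finite numbers $g_U(n)$ and $g_L(n)$, its *dominating coefficients*, such that for all $n$ and all real $x_1,\dots,x_n$,

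$$P(X_1>x_1,\dots,X_n>x_n)\le g_U(n)\prod_{i=1}^nP(X_i>x_i), \tag{1.3}$$

$$P(X_1\le x_1,\dots,X_n\le x_n)\le g_L(n)\prod_{i=1}^nP(X_i\le x_i). \tag{1.4}$$

By passing to limits, both inequalities extend to $x_i\in[-\infty,\infty]$. In particular, $g(n):=\max\{g_U(n),g_L(n)\}\ge1$.

Regression with WOD errors has been treated by several authors. Shen [11] proved a Bernstein inequality and combined it with truncation to obtain strong consistency in fixed design models. He [9] considered the Priestley–Chao estimator, and Zhu et al. [14] general weighted estimators. Ding and Chen [5] obtained moment consistency and complete consistency of wavelet estimators.

Wang, Wu and Wang [13] gave five theorems for (1.2), in three of which $g(n)$ may grow like $e^{n^\varrho}$. Theirs is the only proof of these theorems that we know. It splits each weighted error at a level $n^{-q}$, with $q$ chosen separately for each theorem. The bounded parts are recentred, their means and variances are estimated, and a Bernstein inequality for WOD variables is applied. The remaining parts are handled by estimates of tail moments and, for the almost sure statements, by Kronecker's lemma. Four lemmas are quoted from other papers.

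In this paper we instead subtract the observed $r$th powers of the weighted errors inside one exponential moment. Outside an event of probability at most $4n^{-2}$, this bounds the stochastic error in terms of

$$U_n=\sum_{i=1}^n|a_{ni}|\,|\varepsilon_i|^r.$$

The variable $U_n$ is nonnegative and has bounded mean, so its growth can be controlled without any information on dependence. The five theorems then follow by comparing exponents.

The idea of a random correction in the exponent comes from self-normalized martingale inequalities; see Dzhaparidze and van Zanten [6], Bercu and Touati [2] and Delyon [4]. The closest form is that of Fan et al. [7, Lemma 5.1], who use

$$e^{x-(x^+)^\beta}\le1+x+(x^-)^\beta,\qquad 1<\beta<2.$$

Orthant dependence calls for monotone functions, and the theorems of [13] call for moments beyond the second. We meet both needs by allowing different powers on the two sides and placing $e^{\min(x,1)}$ between them. Such a cap in the exponent goes back to Fuk and Nagaev [8], and was used under orthant dependence by Lita da Silva [10].

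Section 2 states the results, Section 3 proves two lemmas, and Section 4 proves the theorems. The letter $C$ denotes positive nonrandom constants that may depend on $t$ but not on $n$ or $i$. We write $x^\pm=\max(\pm x,0)$, $\log x=\ln\max(x,e)$ and $\hat h(\omega)=\int h(x)e^{-\mathrm i\omega x}dx$. We say that $Z_n=O(c_n)$ *in probability*, *a.s.* or *completely* if, for some $C$, the events $\{|Z_n|>Cc_n\}$ respectively have probabilities tending to zero, a.s. occur only finitely often, or have summable probabilities.

## 2. MAIN RESULTS

We work under the assumptions of [13].

**(A₁)** $f$ is Lipschitz of order $\gamma>0$, and $f\in H^v$ for some $v>1/2$, that is, $\int|\hat f(\omega)|^2(1+\omega^2)^v\,d\omega<\infty$.

**(A₂)** $\varphi$ is compactly supported and Lipschitz of order 1, has rapidly decreasing derivatives up to an order $\tau\ge v$, and satisfies $\hat\varphi(\xi)=1+O(|\xi|)$ as $\xi\to0$.

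**(A₃)** The longest of the intervals $A_{n1},\dots,A_{nn}$ has length $O(1/n)$, and $2^m=O(n^{1-\mu})$ for some $0<\mu<1$.

**(A₄)** Condition (A₁) holds with $v>3/2$ and $\gamma\ge\mu/2$.

**REMARK 2.1.** Two conventions are left implicit in [13]. The first is $m\to\infty$, without which the bias need not vanish. The second concerns $\hat f$. Since $f$ is defined on $[0,1]$, we take $\hat f(\omega)=\int_0^1f(x)e^{-\mathrm i\omega x}dx$. Under (A₁), $\hat f$ is integrable by the Cauchy–Schwarz inequality. The extension of $f$ by zero is therefore continuous, so $f(0)=f(1)=0$.

One may instead ask only that $f$ have some extension in $H^v$. All statements and proofs below are then unchanged for $0<t<1$. At the endpoints, consistency itself can fail under that reading; see Remark 3.1.

Our first result is the general error bound.

**THEOREM 2.1.** *Let* (A₁)–(A₃) *hold, and let the errors be WOD with $E\varepsilon_i=0$ and $\sup_iE|\varepsilon_i|^r<\infty$ for some $r>1$. For $\theta>0$ and $n\ge2$, put*

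$$\ell_n=n^{-\mu}\ln\big(n^2g(n)\big),\qquad R_n=\ell_n^{1/2}+\big(n^\theta\ell_n^{\,r-1}\big)^{1/r}.$$

*Then, for each $t\in[0,1]$,*

$$f_n(t)-f(t)=O(2^{-m\gamma}+R_n)$$

*in probability. The same bound holds a.s. if $\theta>1-\mu$, and completely if $\theta>1$.*

Parts (i)–(v) of the next result are Theorems 2.1–2.5 of [13], the last two with a sharper rate.

**THEOREM 2.2.** *Let* (A₁)–(A₃) *hold, and let the errors be WOD with mean zero. Write $M_r=\sup_iE|\varepsilon_i|^r$, and fix $p>1/\mu$ and $t\in[0,1]$.*

*Suppose first that $g(n)=O(e^{n^\varrho})$ with $\varrho\ge0$.*

(i) *If $M_{(\mu p+1)/(2\mu)}<\infty$ and $\varrho<(\mu p-1)/(p-1)$, then $f_n(t)\to f(t)$ in probability.*

(ii) *If $M_p<\infty$ and $\varrho<(\mu p-1)/(p-1)$, then $f_n(t)\to f(t)$ a.s.*

(iii) *If $M_{2p}<\infty$ and $\varrho<(\mu p-1)/(p-1/2)$, then $f_n(t)\to f(t)$ completely, that is, $\sum_nP(|f_n(t)-f(t)|>\epsilon)<\infty$ for every $\epsilon>0$.*

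*Suppose next that* (A₄) *holds, $n^{1-\mu}=O(2^m)$, and $g(n)=O(n^\kappa)$ for some $\kappa\ge0$.*

(iv) *If $M_{2p}<\infty$, then a.s.*

$$f_n(t)-f(t)=O\big(n^{\mu-1}+n^{-\mu/2}\sqrt{\log n}\big). \tag{2.1}$$

(v) *If $M_{4p}<\infty$, then* (2.1) *holds completely.*

**REMARK 2.2.** The rate stated in [13] is $O(n^{\mu-1})+o(n^{-\mu/2}\log n)$, which follows from (2.1). In terms of the order $r$ of the bounded moment, Section 4.2 also gives the following improvements, with the other assumptions unchanged.

- Weak consistency holds for every $r>1$ and $0\le\varrho<\mu$.
- Complete consistency holds when $(r-1)(\mu-\varrho)>1$, whereas (iii) asks for $(r-1)(\mu-\varrho)>2-\mu$.
- The rate (2.1) holds completely when $r>2+2/\mu$, whereas (v) asks for $r>4/\mu$.

**REMARK 2.3.** The proof of (i) in [13, Section 4.1] needs a number $q$ with $\varrho<q<\mu(\mu p-1)/(\mu p+1-2\mu)$. Such a number exists for only part of the stated range of $\varrho$. For example, when $\mu=1/2$ and $p=3$ it requires $\varrho<1/6$, while the statement allows $\varrho<1/4$. The proof below covers the whole range.

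## 3. SOME LEMMAS

The first lemma is the only place where the dependence assumption is used.

**LEMMA 3.1.** *Let $r>1$ and $\beta=\min(r,2)$. Let the $\varepsilon_i$ be WOD with mean zero and finite $r$th absolute moments. If $b_1,\dots,b_n$ are all nonnegative or all nonpositive, then*

$$E\exp\Big\{\sum_{i=1}^n\big(b_i\varepsilon_i-|b_i\varepsilon_i|^r-E|b_i\varepsilon_i|^\beta\big)\Big\}\le g(n). \tag{3.1}$$

*Proof.* The function $h(x)=e^{\min(x,1)}$ is continuous and nondecreasing, and

$$e^{x-|x|^r}\le h(x)\le1+x+|x|^\beta,\qquad x\in\mathbb R. \tag{3.2}$$

The left inequality is clear for $x\le1$, and for $x>1$ we have $x-x^r<0$. The right one follows from $e^x\le1+x+x^2$ when $|x|\le1$, from $e<3$ when $x>1$, and from $x+|x|^\beta>0$ when $x<-1$.

If all $b_i\ge0$, each event $\{h(b_i\varepsilon_i)>y_i\}$ has the form $\{\varepsilon_i>x_i\}$ with $x_i\in[-\infty,\infty]$. Integrating (1.3) gives the usual product bound (cf. [12]):

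$$E\prod_{i=1}^nh(b_i\varepsilon_i)=\int_{(0,\infty)^n}P\big(h(b_i\varepsilon_i)>y_i\text{ for all }i\big)\,dy\le g(n)\prod_{i=1}^nEh(b_i\varepsilon_i).$$

If all $b_i\le0$, the same bound follows from (1.4), using the events $\{h(b_i\varepsilon_i)\ge y_i\}$, which have the form $\{\varepsilon_i\le x_i\}$.

By (3.2), the left side is at least $E\exp\sum_i(b_i\varepsilon_i-|b_i\varepsilon_i|^r)$. By (3.2) and $E\varepsilon_i=0$, we have $Eh(b_i\varepsilon_i)\le1+E|b_i\varepsilon_i|^\beta\le\exp E|b_i\varepsilon_i|^\beta$. This gives (3.1). ∎

The second lemma is deterministic. Estimates of this kind are standard (see [1], and [3] for scaling functions), and we include a direct proof.

**LEMMA 3.2.** *Under* (A₁)–(A₃), *for each $t\in[0,1]$,*

$$\max_i|a_{ni}|\le Cn^{-\mu},\qquad\sum_{i=1}^n|a_{ni}|\le C,\qquad\Big|\sum_{i=1}^na_{ni}f(t_{ni})-f(t)\Big|\le C2^{-m\gamma}.$$

*Proof.* Since $\varphi$ is bounded and compactly supported, $|E_m(t,s)|\le C2^m$, and $E_m(t,s)=0$ unless $|t-s|\le C2^{-m}$. Together with (A₃), this gives the first two bounds. For the third, write

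$$\sum_ia_{ni}f(t_{ni})-f(t)=\sum_ia_{ni}\big(f(t_{ni})-f(t)\big)+f(t)\Big(\int_0^1E_m(t,s)\,ds-1\Big). \tag{3.3}$$

If $a_{ni}\ne0$, then $|t_{ni}-t|\le C2^{-m}+C/n\le C2^{-m}$. Hence the first term on the right is $O(2^{-m\gamma})$.

The second term vanishes at $t=0,1$ by Remark 2.1. For $0<t<1$ and large $n$, the support of $E_m(t,\cdot)$ lies in $[0,1]$. Since $\int\varphi=\hat\varphi(0)=1$, the integral in (3.3) then equals $\sum_j\varphi(2^mt-j)$. So it remains to check the classical identity

$$\sum_{j\in\mathbb Z}\varphi(x-j)=1. \tag{3.4}$$

The two-scale relation of $\varphi$ reads $\hat\varphi(2\xi)=H(\xi)\hat\varphi(\xi)$, where $H$ is a $2\pi$-periodic trigonometric polynomial with $H(0)=1$. For an integer $k\ne0$, it gives $\hat\varphi(2\pi k)=\hat\varphi(2^l\cdot2\pi k)$ for all $l\ge1$. Thus $\hat\varphi(2\pi k)=0$ by the Riemann–Lebesgue lemma. The left side of (3.4) is a continuous periodic function with Fourier coefficients $\hat\varphi(2\pi k)$, so it equals $\hat\varphi(0)=1$. ∎

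**REMARK 3.1.** Suppose that $f$ is only required to have some extension in $H^v$, and take $f\equiv1$ on $[0,1]$ and $\varepsilon_i=0$. The kernel $E_0$ is invariant under a common integer shift of its arguments. Hence (3.4) gives, for large $n$,

$$f_n(0)+f_n(1)=\int_{-2^m}^{2^m}E_0(0,y)\,dy=1,$$

and consistency fails at one endpoint at least.

In general, the last term of (3.3) is eventually constant at an endpoint. If this constant is zero, our proofs apply unchanged. Otherwise they show that $f_n(t)-f(t)$ converges to that nonzero constant. Thus, under this reading too, they cover every point at which the conclusions of [13] are true.

## 4. PROOFS OF THE RESULTS

**4.1. Proof of Theorem 2.1.** Put $S_n=\sum_{i=1}^na_{ni}\varepsilon_i$ and $U_n=\sum_{i=1}^n|a_{ni}||\varepsilon_i|^r$. By Lemma 3.2,

$$|f_n(t)-f(t)|\le|S_n|+C2^{-m\gamma},$$

so it suffices to show that $S_n=O(R_n)$ in each of the three senses. For $n\ge2$, set

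$$\delta=\min\big\{\ell_n^{1/2},\ (n^{-\theta}\ell_n)^{1/r}\big\},\qquad\lambda=\delta n^\mu.$$

Apply Lemma 3.1 to the four families $(\lambda a_{ni}^+)_i$, $(-\lambda a_{ni}^-)_i$, $(-\lambda a_{ni}^+)_i$ and $(\lambda a_{ni}^-)_i$. By Markov's inequality, outside an event $B_n$ with $P(B_n)\le4n^{-2}$, all four exponents in (3.1) are at most $\ln(n^2g(n))=n^\mu\ell_n$. Adding the first two of these inequalities bounds $\lambda S_n$, and adding the last two bounds $-\lambda S_n$. Hence, outside $B_n$,

$$\lambda|S_n|\le\sum_{i=1}^n|\lambda a_{ni}\varepsilon_i|^r+\sum_{i=1}^nE|\lambda a_{ni}\varepsilon_i|^\beta+2n^\mu\ell_n.$$

Divide by $\lambda$, and use $|\lambda a_{ni}|\le C\delta$, $\sum_i|a_{ni}|\le C$ and $\sup_iE|\varepsilon_i|^\beta<\infty$. This gives

$$|S_n|\le C\delta^{-1}\big(\delta^rU_n+\delta^\beta+\ell_n\big).$$

The choice of $\delta$ ensures that $\delta^r\le n^{-\theta}\ell_n$, $\delta^\beta\le\max(\delta^2,\delta^r)\le\ell_n$ and $\ell_n/\delta\le R_n$. Therefore

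$$|S_n|\le CR_n\big(1+n^{-\theta}U_n\big)\quad\text{outside }B_n,\qquad\sum_nP(B_n)<\infty. \tag{4.1}$$

Since $EU_n\le C$, we have $P(U_n>n^\theta)\le Cn^{-\theta}$. This tends to zero, and it is summable if $\theta>1$. Together with (4.1), this proves the bound in probability and the complete bound.

If $\theta>1-\mu$, choose $\eta$ with $1<\eta<\theta+\mu$. The variable $V=\sum_{i\ge1}i^{-\eta}|\varepsilon_i|^r$ has finite mean, so it is finite a.s. Consequently,

$$n^{-\theta}U_n\le Cn^{-\theta-\mu}\sum_{i=1}^n|\varepsilon_i|^r\le Cn^{\eta-\theta-\mu}\,V\to0\quad\text{a.s.}$$

The a.s. bound now follows from (4.1) and the Borel–Cantelli lemma. ∎

**4.2. Proof of Theorem 2.2.** We only have to choose $r$ and $\theta$ in Theorem 2.1. If $g(n)=O(e^{n^\varrho})$, then $\ell_n=O(n^{\varrho-\mu}\log n)$, and so

$$2^{-m\gamma}+R_n\to0\quad\text{whenever}\quad0<\theta<(r-1)(\mu-\varrho). \tag{4.2}$$

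The condition on $\varrho$ is equivalent to $(p-1)(\mu-\varrho)>1-\mu$ in (i) and (ii), and to $(2p-1)(\mu-\varrho)>2-\mu$ in (iii). Thus (4.2) admits

- some $\theta>0$ in (i), with $r=(\mu p+1)/(2\mu)>1$;
- some $\theta>1-\mu$ in (ii), with $r=p$;
- some $\theta>1$ in (iii), with $r=2p$.

This proves (i)–(iii).

Under (A₄), the Cauchy–Schwarz inequality gives $\int(1+|\omega|)|\hat f(\omega)|\,d\omega<\infty$, so $f$ has a bounded derivative. We may therefore take $\gamma=1$ in Theorem 2.1, and then $2^{-m\gamma}=O(n^{\mu-1})$. Since $g(n)=O(n^\kappa)$, we have $\ell_n=O(n^{-\mu}\log n)$. Hence, whenever $0<\theta<\mu(r/2-1)$,

$$R_n=\ell_n^{1/2}\Big(1+\big(n^\theta\ell_n^{\,r/2-1}\big)^{1/r}\Big)=O\big(n^{-\mu/2}\sqrt{\log n}\big).$$

For $r=2p$, the upper limit for $\theta$ is $\mu p-\mu>1-\mu$, which gives (iv). For $r=4p$, it is $2\mu p-\mu>1$, which gives (v). ∎
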